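# On the number of frequencies needed to test the solvability of a stochastic Riccati equation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized Riccati equations, multiplicative noise, Kalman–Yakubovich–Popov lemma, linear matrix inequalities, lower bounds

## 1 Introduction

The subject of this paper is the set of weight matrices $M$ for which a stochastic algebraic Riccati equation has a stabilizing solution. Without noise, the Kalman–Yakubovich–Popov lemma (e.g. [Ran96]) describes this set by an inequality in one real variable, the frequency. Equations with multiplicative noise go back to Wonham [Won68]. Damm and Hinrichsen [DH00] related their solvability to a linear matrix inequality and proved that the stabilizing solution is monotone, concave and analytic in $M$. They also remarked that Hamiltonians and factorizations do not seem to carry over. In [DBH17] the lack of a frequency domain or Hamiltonian description is named as a major obstacle to computing the stochastic $H^\infty$-norm. There are substitutes of other kinds ([DJ20], [GL22]), and a frequency criterion for nonrandom inputs [Dok10]. But we know of no result that excludes a frequency criterion, which might for instance use matrices much larger than those of the system.

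We prove such a result. Consider any exact solvability test of the form "$\Phi_\omega(M)>0$ for all $\omega\in\Omega$", where $\Phi_\omega(M)$ is Hermitian of arbitrary size, affine in the full weight matrix $M$, and locally Lipschitz in $\omega$. For a generic stabilizable system with $n$ states, $m\le n$ inputs and at least one Wiener process, we show that
$$\dim\Omega\ \ge\ \tfrac12m(m+1)-1\quad\text{(real data)},\qquad \dim\Omega\ \ge\ m^2-1\quad\text{(complex data)}.$$
The same holds generically if the noise depends only on the state. For $m\ge2$, therefore, no deterministic Riccati equation of any order with weights affine in $M$ has the same solvability set. The bound follows from an explicit condition on one feedback gain, and for all $n,m$ some system satisfying this condition attains it. We also show that the passage to linear matrix inequalities has no converse: there is a $6\times6$ inequality whose solvability set is not that of any affinely weighted Riccati equation of an Itô system.

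The method is analytic continuation of the feedback gain. We use that a determinant of Hermitian matrices has no zeros over the region where they are definite (compare [BB08]). For a single matrix inequality, restrictions of this kind were studied by Helton and Vinnikov [HV07]. Here we have to control a continuum of inequalities.

Sec. 2 fixes the notation. In Sec. 3 we define frequency tests and bring three familiar types of criteria into a common form. The main results are proved in Sec. 4.

## 2 The solvability set

Let $\mathbb K=\mathbb R$ or $\mathbb C$, and let $\mathcal H^k$ be the real space of Hermitian matrices in $\mathbb K^{k\times k}$ with $\langle X,Y\rangle=\operatorname{tr}(XY)$. All dimensions are real, and $\dim$ of an arbitrary set is its Hausdorff dimension. For standard facts on semialgebraic sets see [BCR98].

Consider the Itô equation
$$dx=(Ax+Bv)\,dt+\sum_{j=1}^N(A_jx+B_jv)\,dw_j,\qquad x\in\mathbb K^n,\ v\in\mathbb K^m, \tag{1}$$
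with independent real Wiener processes $w_j$. Stability is meant in mean square. With $E=[I\;\;0]\in\mathbb K^{n\times(n+m)}$ put
$$\Psi(X)=[A\;B]^*XE+E^*X[A\;B]+\sum_j[A_j\;B_j]^*X[A_j\;B_j],\qquad \Pi_2(X)=\sum_jB_j^*XB_j .$$
For a weight matrix
$$M=\begin{bmatrix}P_0&S_0\\S_0^*&Q_0\end{bmatrix}\in\mathcal H^{n+m},$$
the Riccati operator $\mathcal R^M(X)$ is the Schur complement of $M+\Psi(X)$ with respect to its lower right block $Q_0+\Pi_2(X)$. As in [DH00], $\mathcal M_2$ is the set of all $M$ for which $\mathcal R^M(X)=0$ has a solution with $Q_0+\Pi_2(X)>0$ and stable derivative $(\mathcal R^M)'_X$. We further define the convex cones
$$\mathcal M=\{M\mid M+\Psi(X)>0\text{ for some }X\in\mathcal H^n\},\qquad \mathcal V=\{V\ge0\mid\Psi^*(V)=0\}.$$

**Proposition 1** *(i) If (1) is stabilizable then $\mathcal M_2=\mathcal M$. Otherwise $\mathcal M_2=\emptyset$.*

*(ii) Let $\mathcal L\subset\mathcal H^{n+m}$ be a subspace. Then $M+\mathcal L$ contains a positive definite matrix if and only if $\langle V,M\rangle>0$ for all nonzero $V\ge0$ orthogonal to $\mathcal L$. In particular, $M\in\mathcal M$ if and only if $\langle V,M\rangle>0$ for all $V\in\mathcal V\setminus\{0\}$.*

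**Proof:** By [DH00, Theorem 17, Proposition 18], $M\in\mathcal M_2$ if and only if $M\in\mathcal M$ and some derivative of $\mathcal R^M$ is stable. The last condition implies stabilizability of (1), and follows from it if $Q_0>0$ [DH00, Remark 16]. For $M\in\mathcal M$ we may assume $Q_0>0$, since adding $\Psi(\hat X)$ to $M$ only translates the variable $X$. Part (ii) is the separation theorem. □

## 3 Frequency tests

A *pencil* is an affine map from $\mathcal H^{n+m}$ to the complex Hermitian matrices of some size. In a *family* of pencils the size is fixed, and the coefficients are locally Lipschitz functions of a parameter $\omega$ in an arbitrary subset $\Omega$ of a Euclidean space.

We fix an open set $\mathcal O\subset\mathcal H^{n+m}$ that meets $\operatorname{im}\Psi$. The main case is $\mathcal O=\mathcal H^{n+m}$.

**Definition 2** *A family of pencils $(\Phi_\omega)_{\omega\in\Omega}$ is a* frequency test *(on $\mathcal O$) if for all $M\in\mathcal O$*
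$$M\in\mathcal M\iff\Phi_\omega(M)>0\ \text{ for all }\omega\in\Omega .$$

Tests always exist by Proposition 1(ii), and the question is how small $\dim\Omega$ can be. Only their determinants will matter.

**Definition 3** *A real polynomial on $\mathcal H^{n+m}$ is* admissible *if it is a nonzero constant multiple of $\det\Phi$ for a pencil $\Phi$ that is positive definite on $\mathcal M\cap\mathcal O$. A* cover *is a set $\mathcal P$ of admissible polynomials of bounded degree such that every point of $\partial\mathcal M\cap\mathcal O$ is a zero of some $p\in\mathcal P$.*

At a point of $\partial\mathcal M\cap\mathcal O$ all pencils of a frequency test are nonnegative definite and at least one is singular. Hence their determinants form a cover with $\dim\mathcal P\le\dim\Omega$.

We extend polynomials and affine maps to the complexification $\mathcal H^k_{\mathbb C}=\mathcal H^k+i\mathcal H^k$. This space consists of the complex symmetric matrices if $\mathbb K=\mathbb R$, and of all complex matrices if $\mathbb K=\mathbb C$.

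**Lemma 4** *An admissible polynomial has no zero in $\mathcal H^{n+m}_{\mathbb C}$ whose Hermitian part lies in $\mathcal M\cap\mathcal O$.*

**Proof:** For $M_1\in\mathcal M\cap\mathcal O$ and $M_2\in\mathcal H^{n+m}$, the matrix $\Phi(M_1+iM_2)$ has Hermitian part $\Phi(M_1)>0$. □

### 3.1 Deterministic models

By a *deterministic model* of (1) we mean a stabilizable noise-free system of any dimensions, together with an affine map $M\mapsto\tilde M$ into its weights, such that $M\in\mathcal M$ if and only if $\tilde M\in\tilde{\mathcal M}_2$. After a feedback transformation its matrix $\tilde A$ is stable. The strict Kalman–Yakubovich–Popov lemma [Ran96] then says that $\tilde M\in\tilde{\mathcal M}$ if and only if
$$\begin{bmatrix}(i\omega I-\tilde A)^{-1}\tilde B\\ I\end{bmatrix}^*\tilde M\begin{bmatrix}(i\omega I-\tilde A)^{-1}\tilde B\\ I\end{bmatrix}>0\quad\text{for all }\omega\in\mathbb R\cup\{\infty\}.$$
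Thus a deterministic model yields a frequency test in which $\Omega$ is a circle.

### 3.2 Hamiltonian tests

For a stabilizable system without noise, $\partial\mathcal M$ is also detected by singularity of $Q_0$ or of one of the indefinite matrices
$$\begin{bmatrix}0&[A-i\omega I\;\;B]\\ [A-i\omega I\;\;B]^*&M\end{bmatrix},\qquad\omega\in\mathbb R,$$
that is, by imaginary eigenvalues of the Hamiltonian. Accordingly, we call a family $(\Theta_\omega)$ of order-preserving pencils a *Hamiltonian test* if all its members are nonsingular on $\mathcal M$ and each point of $\partial\mathcal M$ makes one of them singular.

The determinants again form a cover. Indeed, the linear part of $\Theta=\Theta_\omega$ is a positive operator, so it can be written as $U\,\Xi(\cdot)\,U^*$ with $\Xi$ linear and $\Xi(I)=I$. With $W=U^*\Theta(I)^{-1}U$ we have
$$\det\Theta(M)=\det\Theta(I)\,\det\big(I+W\,\Xi(M-I)\big).$$
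This is nonzero at $M=(1+s)I$ for all $s\ge0$, whence $W\ge0$. The last factor is therefore the determinant of the pencil $I+W^{1/2}\Xi(M-I)W^{1/2}$. This pencil equals $I$ at $M=I$ and is nonsingular on the connected set $\mathcal M$, so it is positive definite there.

### 3.3 Formulae for the stochastic $H^\infty$-norm

Let (1) be stable for $v=0$, and let $\boldsymbol L$ be the input/output operator for the output $Cx+Dv$. A *norm formula* is a family of pencils $(\Theta_\omega)$ with
$$\|\boldsymbol L\|^2=\max_{\omega\in\Omega}\ \lambda_{\max}\,\Theta_\omega\big([C\;D]^*[C\;D]\big)\quad\text{for all }C,D.$$
The maximum of the squared norm of a transfer matrix has this form.

By the stochastic bounded real lemma [HP98], $\|\boldsymbol L\|<1$ if and only if $\operatorname{diag}(0,I)-[C\;D]^*[C\;D]\in\mathcal M$. Hence the pencils $I-\Theta_\omega(\operatorname{diag}(0,I)-M)$ form a frequency test on $\mathcal O=\{M<\operatorname{diag}(0,I)\}$. This set meets $\operatorname{im}\Psi$: by stability, the upper left block of some $\Psi(X)$ is negative definite, and then $\Psi(\delta X)\in\mathcal O$ for small $\delta>0$.

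## 4 The dimension of a frequency test

For $1\le r\le m$ put
$$d(r,m)=\dim\mathcal H^m-\dim\mathcal H^{m-r}-1=\begin{cases}rm-\frac12r(r-1)-1,&\mathbb K=\mathbb R,\\ 2rm-r^2-1,&\mathbb K=\mathbb C.\end{cases}$$
Each gain on the boundary of the stabilizing set determines a flat piece of $\partial\mathcal M$. We will show that, near a suitable gain, one admissible polynomial can account only for a set of such gains of codimension at least $d(r,m)$.

### 4.1 Critical gains

For $F\in\mathbb K^{m\times n}$ let $A_F=A+BF$, $A_{jF}=A_j+B_jF$, $K_F=[-F\;\;I]$ and
$$\mathcal T_F(X)=A_F^*X+XA_F+\sum_jA_{jF}^*XA_{jF},\qquad G_F(X)=B^*X+\sum_jB_j^*XA_{jF}.$$
From $[A\;B]=A_FE+BK_F$ and $[A_j\;B_j]=A_{jF}E+B_jK_F$ we obtain
$$\Psi(X)=E^*\mathcal T_F(X)E+K_F^*G_F(X)E+E^*G_F(X)^*K_F+K_F^*\Pi_2(X)K_F. \tag{2}$$

Let $\beta(F)$ be the spectral abscissa of $\mathcal T_F$. The gain $F$ is stabilizing if and only if $\beta(F)<0$. Since $\mathcal T_F$ and $\mathcal T_F^*$ are resolvent positive, both have a nonnegative definite eigenvector for $\beta(F)$, and $\beta(F)$ is at least twice the spectral abscissa of $A_F$ (see [DH00, Theorems 2 and 12]).

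We call $F$ *critical* if $\beta(F)=0$, and *irreducible* if $A_F,A_{1F},\dots,A_{NF}$ have no common nontrivial invariant subspace in $\mathbb K^n$. The next lemma is standard Perron–Frobenius theory (compare [EH78]).

**Lemma 5** *If $F$ is critical and irreducible, then $0$ is an algebraically simple eigenvalue of $\mathcal T_F$. The kernels of $\mathcal T_F$ and $\mathcal T_F^*$ are spanned by positive definite matrices $X_F$ and $V_F$ of trace one.*

**Proof:** Let $0\ne X\ge0$, $\mathcal T_F(X)=0$ and $Xx=0$. From $x^*\mathcal T_F(X)x=0$ we get $XA_{jF}x=0$, and then $\mathcal T_F(X)x=0$ gives $XA_Fx=0$. So $\ker X$ is invariant, and $X>0$. A kernel of dimension at least two would contain a nonzero singular matrix $X'\ge0$, which is impossible. The same argument applies to $\mathcal T_F^*$, and $\langle V_F,X_F\rangle>0$ excludes a Jordan chain. □

**Definition 6** *Let $F$ be critical and irreducible. Its* order *is the rank of $G_F(X_F)$. We call $F$* rigid *if the equations*
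$$BH=A_F\Gamma-\Gamma A_F,\qquad B_jH=A_{jF}\Gamma-\Gamma A_{jF}\quad(j=1,\dots,N) \tag{3}$$
*with $H\in\mathbb K^{m\times n}$ and $X_F\Gamma\in\mathcal H^n$ imply $H=0$.*

Equations (3) say that changing the gain in direction $H$ acts on the closed loop, to first order, like a change of coordinates. Order and rigidity are invariant under state transformations. We write $e=\dim\mathbb K^{m\times n}$.

**Lemma 7** *Let $F_0$ be rigid of order $r\ge1$. Then (1) is stabilizable, and the critical gains in a small open ball around $F_0$ form a semialgebraic, real analytic manifold $\mathcal C$ of dimension $e-1$. Every $F\in\mathcal C$ is rigid, $X_F$ depends analytically on $F$, and the subspace*
$$\mathcal D_F=\{Z\,G_F(X_F)\mid Z\in\mathcal H^m\}\cap T_F\mathcal C$$
*of the tangent space has dimension at least $d(r,m)$.*

**Proof:** By Lemma 5, $\beta$ and its normalized eigenvector are analytic near $F_0$. The derivative of $\beta$ at $F_0$ in direction $H$ is a positive multiple of $\operatorname{Re}\operatorname{tr}(V_{F_0}H^*G_{F_0}(X_{F_0}))$. This functional is nonzero, which gives stabilizability and the manifold $\mathcal C$.

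Irreducibility and order at least $r$ are open conditions. If $H=0$ in (3), then $\Gamma$ has real eigenvalues and invariant eigenspaces, so it is scalar. Rigidity thus means that the solution space of (3) has the least possible dimension, namely one. This too is an open condition.

Finally, if $G$ has rank $r'\ge r$, then the kernel of $Z\mapsto ZG$ on $\mathcal H^m$ is isomorphic to $\mathcal H^{m-r'}$. Tangency to $\mathcal C$ is one further linear condition. □

### 4.2 Contact with the boundary

We keep the situation of Lemma 7. For $F\in\mathcal C$ define the subspace
$$\mathcal N_F=\{\Psi(X)+K_F^*QK_F\mid X\in\mathcal H^n,\ Q\in\mathcal H^m\}.$$
The first step uses a familiar property of faces of matrix inequalities (compare [RG95]).

**Lemma 8** *For every cover $\mathcal P$ and every $F\in\mathcal C$, some $p\in\mathcal P$ vanishes identically on $\mathcal N_F$.*

**Proof:** The subspace $\mathcal N_F$ does not meet $\mathcal M$. Indeed, $\Psi(X)+K_F^*QK_F>0$ would imply $\mathcal T_F(X)>0$, contrary to $\mathcal T_F^*(V_F)=0$.

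Let $\mathcal N^+$ be the set of matrices $\Psi(X)+K_F^*QK_F\in\mathcal O$ with $Q>0$. It is relatively open in $\mathcal N_F$, it is nonempty because $\mathcal O$ meets $\operatorname{im}\Psi$, and it lies in $\partial\mathcal M$. Choose $M_0\in\mathcal N^+$ and $p\in\mathcal P$ with $p(M_0)=0$. The corresponding pencil satisfies $\Phi\ge0$ on $\mathcal N^+$ and $\Phi(M_0)\xi=0$ for some $\xi\ne0$. The affine function $\xi^*\Phi(\cdot)\xi$ on $\mathcal N_F$ has the local minimum $0$ at $M_0$, so it vanishes identically. Hence $p=0$ on $\mathcal N^+$, and therefore on $\mathcal N_F$. □

In the next two lemmas $F(t)$ is a real analytic curve in $\mathcal C$, and we put $X(t)=X_{F(t)}$ and $G(t)=G_{F(t)}(X(t))$. We denote the values at $t=0$ by $F,X,G$ and the derivatives by $H,\dot X,\dot G$. We assume that
$$H=ZG\quad\text{for some }Z\in\mathcal H^m. \tag{4}$$

**Lemma 9** *If one admissible polynomial $p$ vanishes on all the spaces $\mathcal N_{F(t)}$, then $\operatorname{Re}\operatorname{tr}(V_FH^*\dot G)=0$.*

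**Proof:** For a power series $Y(t)=\sum Y_kt^k$ write $Y^\sharp(t)=\sum Y_k^*t^k$. Let $K(t)=K_{F(t)}$. The identity
$$p\big(\Psi(Y)+K^\sharp(t)QK(t)\big)=0,\qquad Y\in\mathcal H^n,$$
extends from real $t$ and $Q\in\mathcal H^m$ to small complex $t$ and $Q\in\mathcal H^m_{\mathbb C}$.

Fix $t=i\varepsilon$ with small $\varepsilon>0$. The Hermitian parts of these zeros of $p$ form a real subspace $\mathcal L\supset\operatorname{im}\Psi$. If $\mathcal L$ contained a matrix $M>0$, then for $\Psi(Y)\in\mathcal O$ and small $\delta>0$ it would contain $\delta M+\Psi(Y)\in\mathcal M\cap\mathcal O$. This is excluded by Lemma 4. Proposition 1(ii) therefore gives a matrix $V\ge0$ of trace one, depending on $\varepsilon$, that is orthogonal to $\mathcal L$. This means
$$\Psi^*(V)=0,\qquad K(i\varepsilon)\,V\,K^\sharp(i\varepsilon)=0. \tag{5}$$

Separating even and odd powers, write $F(i\varepsilon)=F_\varepsilon+i\varepsilon H_\varepsilon$ and $G(i\varepsilon)=G_\varepsilon+i\varepsilon\dot G_\varepsilon$. The four new matrices have entries in $\mathbb K$ and differ from $F,H,G,\dot G$ by $O(\varepsilon^2)$. With $K_\varepsilon=K_{F_\varepsilon}$ we have
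$$K(i\varepsilon)=K_\varepsilon-i\varepsilon H_\varepsilon E,\qquad K^\sharp(i\varepsilon)=K_\varepsilon^*-i\varepsilon E^*H_\varepsilon^*.$$
Put $V_1=EVE^*$, $V_2=EVK_\varepsilon^*$ and $V_3=K_\varepsilon VK_\varepsilon^*$. The Hermitian and skew-Hermitian parts of the second equation in (5) give
$$V_3=\varepsilon^2H_\varepsilon V_1H_\varepsilon^*,\qquad H_\varepsilon V_2+V_2^*H_\varepsilon^*=0. \tag{6}$$
Since $V\ge0$ is bounded, the first of these implies $V_2=O(\varepsilon)$.

Let $Z^+$ be the Moore–Penrose inverse of $Z$, and let $Z^0=I-Z^+Z$. By (4) we have $Z^0H=0$, so $Z^0H_\varepsilon=O(\varepsilon^2)$. Hence $Z^0V_3Z^0=O(\varepsilon^6)$ and $V_2Z^0=O(\varepsilon^3)$. As $G=Z^+H+Z^0G$, it follows that
$$\operatorname{Re}\operatorname{tr}(G_\varepsilon V_2)=\operatorname{Re}\operatorname{tr}(Z^+H_\varepsilon V_2)+O(\varepsilon^3)=O(\varepsilon^3). \tag{7}$$
In the last step we used that $Z^+$ is Hermitian and $H_\varepsilon V_2$ is skew-Hermitian.

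For real $t$, equation (2) reads
$$\Psi(X(t))=K^\sharp(t)G(t)E+E^*G^\sharp(t)K(t)+K^\sharp(t)\Pi_2(X(t))K(t).$$
We continue this to $t=i\varepsilon$, multiply by $V$ and take the trace. By (5) the left side and the last term drop out, leaving
$$0=\operatorname{tr}\big((G_\varepsilon+i\varepsilon\dot G_\varepsilon)(V_2-i\varepsilon V_1H_\varepsilon^*)\big)+\operatorname{tr}\big((G_\varepsilon^*+i\varepsilon\dot G_\varepsilon^*)(V_2^*-i\varepsilon H_\varepsilon V_1)\big).$$
The real part of this equation is
$$0=2\operatorname{Re}\operatorname{tr}(G_\varepsilon V_2)+2\varepsilon^2\operatorname{Re}\operatorname{tr}(V_1H_\varepsilon^*\dot G_\varepsilon).$$
Together with (7) this yields $\operatorname{Re}\operatorname{tr}(V_1H^*\dot G)=O(\varepsilon)$.

Now let $\varepsilon\to0$ along a sequence for which $V$ converges. By (6) the limit $\bar V$ satisfies $K_F\bar V=0$. So $\bar V_1=E\bar VE^*$ is nonzero, and $\mathcal T_F^*(\bar V_1)=\Psi^*(\bar V)=0$ by (2). By Lemma 5, $\bar V_1$ is a positive multiple of $V_F$. □

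The quantity in Lemma 9 turns out to be a sum of squares. The computation uses Lindblad's dissipation identity [Lin76]. A closely related sum of squares, also degenerate along changes of coordinates, is the Fisher information of a quantum Markov process in [GK16].

**Lemma 10** *If $\operatorname{Re}\operatorname{tr}(V_FH^*\dot G)=0$, then $H=0$.*

**Proof:** The state transformation $x\mapsto X^{1/2}x$ preserves (4) and the hypothesis, so we may assume $X=I$. Put $\Gamma=\dot X/2$ and $C_j=\Gamma A_{jF}-A_{jF}\Gamma$. By (4), $H^*G$ is Hermitian. Differentiating $\mathcal T_{F(t)}(X(t))=0$ and the definition of $G(t)$, we find
$$H^*G=G^*H=-\mathcal T_F(\Gamma),\qquad \dot G=2G\Gamma+2\sum_jB_j^*C_j+\sum_jB_j^*B_jH. \tag{8}$$
Since $\mathcal T_F(I)=0$, expanding the products gives
$$\mathcal T_F(\Gamma^2)-\mathcal T_F(\Gamma)\Gamma-\Gamma\,\mathcal T_F(\Gamma)=\sum_jC_j^*C_j.$$
Hence the Hermitian part of $H^*\dot G$ equals
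$$\sum_j(B_jH+C_j)^*(B_jH+C_j)-\mathcal T_F(\Gamma^2).$$
The last term is orthogonal to $V_F$, and $V_F>0$. The hypothesis thus forces $B_jH=-C_j$ for all $j$.

Now $G^*H=BH-\sum_jA_{jF}^*C_j$. From (8) and $\mathcal T_F(I)=0$ we get
$$BH=\sum_jA_{jF}^*C_j-\mathcal T_F(\Gamma)=-\Big(A_F^*+\sum_jA_{jF}^*A_{jF}\Big)\Gamma-\Gamma A_F=A_F\Gamma-\Gamma A_F.$$
So (3) holds, and $H=0$ by rigidity. □

### 4.3 The lower bound

**Theorem 11** *Assume that (1) has a rigid critical gain of order $r\ge1$. Then $\mathcal M_2=\mathcal M$, and every cover has dimension at least $d(r,m)$. In particular, every frequency test satisfies*
$$\dim\Omega\ge d(r,m),$$
*whatever the size of its matrices.*

**Proof:** The first assertion follows from Lemma 7 and Proposition 1. Let $d=d(r,m)$, and for a polynomial $p$ consider the semialgebraic set
$$\mathcal C(p)=\{F\in\mathcal C\mid p=0\text{ on }\mathcal N_F\}.$$
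We claim that
$$\dim\mathcal C(p)\le e-1-d\quad\text{if $p$ is admissible.} \tag{9}$$
Otherwise $\mathcal C(p)$ contains an analytic submanifold of larger dimension. Its tangent space at a point $F$ then contains a nonzero $H\in\mathcal D_F$. An analytic curve in this submanifold with velocity $H$ contradicts Lemmas 9 and 10.

Let $\mathcal P$ be a cover of degree at most $\ell$. The set $\{(p,F)\mid\deg p\le\ell,\ F\in\mathcal C(p)\}$ is semialgebraic. By cylindrical $C^1$ cell decomposition [Dri98, Ch. 7], with the coefficients of $p$ as the first coordinates, it is a finite union of cells. Each cell is the image of a product $\mathcal U\times(0,1)^s$ under a $C^1$ diffeomorphism $(p,y)\mapsto(p,\varphi(p,y))$, where $\mathcal U$ is a submanifold of the space of polynomials.

If $\mathcal U$ meets $\mathcal P$, then $s\le e-1-d$ by (9). By Lemma 8, the finitely many sets $\varphi((\mathcal U\cap\mathcal P)\times(0,1)^s)$ exhaust $\mathcal C$. A factor $(0,1)^s$ adds $s$ to the Hausdorff dimension, and $C^1$ maps do not increase it. Therefore $e-1\le\dim\mathcal P+e-1-d$. □

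The reductions of Sec. 3 now give the following.

**Corollary 12** *Under the assumption of Theorem 11, every Hamiltonian test has $\dim\Omega\ge d(r,m)$. If (1) is stable for $v=0$, so does every norm formula. If $r\ge2$, then $d(r,m)\ge2$, and (1) has no deterministic model.*

**Example 13** Let $m=n$, let $J$ be the nilpotent upper Jordan block of size $n$, and consider the stable system
$$dx=(v-x)\,dt+Jx\,dw.$$
For $F=I-\frac12J^*J+J^*-J$ we have $\mathcal T_F(I)=0$. Pairing this with a nonnegative definite eigenvector of $\mathcal T_F^*$ for $\beta(F)$ shows that $F$ is critical. The nontrivial invariant subspaces of $J$ are spanned by the first $k<n$ unit vectors, and $A_F$ preserves none of them. A Hermitian matrix commuting with $J$ is scalar, so $F$ is rigid. Its order is $n$, and every frequency test needs at least $\dim\mathcal H^n-1$ variables.

Thus two states, two inputs and one noise term of rank one already exclude every deterministic model.

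### 4.4 Generic systems

**Theorem 14** *Let $N\ge1$. Let $\mathcal S$ be either the space of all systems (1) with given dimensions satisfying $m\le Nn$, or the space of those with $B_1=\dots=B_N=0$ and given $m\le n$. Outside a semialgebraic subset of $\mathcal S$ of lower dimension, every stabilizable system has a rigid critical gain of order $r=\min(n,m)$. For these systems the bounds of Theorem 11 and Corollary 12 hold with this $r$.*

**Proof:** Let $\nu=\dim\mathcal S$. Let $\mathcal B$ be the semialgebraic set of systems for which the gain $0$ is critical but is not rigid of order $r$. We first show $\dim\mathcal B\le\nu-2$.

If $0$ is reducible, then $A,A_1,\dots,A_N$ do not generate the unital algebra $\mathbb K^{n\times n}$. Such systems form an algebraic subset, which is proper because $J$ and $J^*$ generate. This subset is invariant under the real shifts $A\mapsto A+\alpha I$, which add $2\alpha$ to $\beta(0)$. So its part with $\beta(0)=0$ has dimension at most $\nu-2$.

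If $0$ is irreducible, the transformation $x\mapsto X_0^{1/2}x$ leads to a system with $A+A^*+\sum_jA_j^*A_j=0$. These normalized systems are parametrized polynomially by $(A-A^*,B,A_j,B_j)$, which ranges over a vector space of dimension $\nu-\dim\mathcal H^n$. Consider the following two conditions on them.

(a) $B^*+\sum_jB_j^*A_j$ has rank $r$.

(b) For $F=0$ and Hermitian $\Gamma$, equations (3) have only the solutions $H=0$, $\Gamma\in\mathbb RI$.

Each fails on an algebraic subset, and both subsets are proper. For (a) take all $A_j=0$ and $B$ of full rank. For (b) take $A_1=J$, $B_1=0$, and $B,B_2,\dots,B_N$ with trivial common kernel, which is possible in $\mathcal S$ by the assumption on $m$. Since $X_0$ has trace one, it contributes $\dim\mathcal H^n-1$ parameters. Altogether $\dim\mathcal B\le\nu-2$.

It follows that the pairs of a system and a gain $F$ with $(A_F,B,A_{jF},B_j)\in\mathcal B$ form a semialgebraic set of dimension at most $\nu+e-2$. For all systems outside a semialgebraic set of lower dimension, we therefore have $B\ne0$, and these exceptional gains form a set of dimension at most $e-2$.

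If such a system is stabilizable, then $\beta$ takes negative values. It also takes positive values, since $\operatorname{Re}\operatorname{tr}A_F>0$ for $F=\alpha B^*$ and large $\alpha$. So the semialgebraic set of critical gains disconnects $\mathbb K^{m\times n}$ and has dimension at least $e-1$. It contains a gain that is not exceptional. □

### 4.5 A system that attains the bound

**Theorem 15** *For all $n,m\ge1$ and $r=\min(n,m)$, there is a stable system with $N=n(n+m)$ that has a rigid critical gain of order $r$ and a frequency test with $\dim\Omega=d(r,m)$.*

**Proof:** Let $A=-\frac{n+1}2I$ and $B=0$, and let $[A_j\;B_j]$ run through the matrix units of $\mathbb K^{n\times(n+m)}$. Then
$$\Psi(X)=\operatorname{tr}(X)I-(n+1)E^*XE,\qquad \mathcal T_F(X)=\operatorname{tr}(X)(I+F^*F)-(n+1)X.$$
Hence $\beta(F)=\operatorname{tr}(F^*F)-1$ and $G_F(X)=\operatorname{tr}(X)F$. The terms with $B_j=0$ supply all $n\times n$ matrix units. So every gain is irreducible, and $\Gamma$ in (3) must be scalar. The remaining terms then force $H=0$. Thus each $F$ of rank $r$ with $\operatorname{tr}(F^*F)=1$ is rigid of order $r$.

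The cone $\mathcal V$ is generated by the compact convex set of block matrices $V\ge0$ with $V_{11}=I$ and $\operatorname{tr}V_{22}=1$. These are $\dim\mathcal H^n+1<\dim\mathcal H^{n+1}$ linear conditions. A point of rank greater than $n$ can therefore be moved in two opposite directions within the set, so extreme points have rank at most $n$. For them $V_{22}=R^2$, where $R$ belongs to
$$\Omega=\{R\in\mathcal H^m\mid R\ge0,\ \operatorname{rank}R\le r,\ \operatorname{tr}R^2=1\},\qquad\dim\Omega=d(r,m).$$
Given $R$, the possible blocks $V_{21}$ are the matrices $RU$ with a contraction $U$. Minimizing $\langle V,M\rangle$ over $U$, we see from Proposition 1(ii) that
$$M\in\mathcal M\iff\operatorname{tr}P_0+\operatorname{tr}(Q_0R^2)-2\|S_0R\|_1>0\ \text{ for all }R\in\Omega, \tag{10}$$
where $\|\cdot\|_1$ is the sum of the singular values.

As in [SSS11], we express this norm by an additive compound. The $r$-th additive compound $Y^{[r]}$ of a Hermitian matrix is Hermitian and linear in $Y$, and its eigenvalues are the sums of $r$ eigenvalues of $Y$. The expression in (10) is thus the least eigenvalue of
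$$\Phi_R(M)=\big(\operatorname{tr}P_0+\operatorname{tr}(Q_0R^2)\big)I+2\begin{bmatrix}0&S_0R\\RS_0^*&0\end{bmatrix}^{[r]}.$$
These pencils form the required test. □

**Remark 16** Theorem 15 shows that Theorem 11 cannot be improved for $r=\min(n,m)$. We do not claim that generic systems attain the bound. For $m=1$ the bound is zero, and we do not know whether every single-input system has a deterministic model. Our results concern exact tests on an open set of weights. They say nothing about approximate tests or about tests for one fixed $Q_0$.

### 4.6 A linear matrix inequality without a Riccati form

Although a stochastic Riccati equation may need many frequencies, it cannot express positivity of a general quartic in two variables.

Let $\mathcal Q$ be the space of real polynomials $c(y)$ of degree at most four in $y\in\mathbb R^2$, and let $\mathcal Q_+$ be the open cone on which $\inf_yc(y)/(1+|y|^2)^2>0$. By Hilbert's theorem [Hil88], nonnegative elements of $\mathcal Q$ are sums of squares. So $c\in\mathcal Q_+$ if and only if $c$ has a positive definite Gram matrix in the six monomials of degree at most two. This is a strict $6\times6$ linear matrix inequality in six unknowns, with constant term linear in $c$.

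**Theorem 17** *There is no system (1), of any dimensions $n,m,N$, with an affine map $M:\mathcal Q\to\mathcal H^{n+m}$ such that $c\in\mathcal Q_+$ if and only if $M(c)\in\mathcal M_2$.*

**Proof:** Suppose there is one, and let $L$ be the linear part of $M(\cdot)$. By Proposition 1, $\mathcal M_2=\mathcal M$. We may take $\mathbb K=\mathbb C$, since for real data the real part of a solution of $M+\Psi(X)>0$ is again a solution.

*Step 1: supporting matrices.* For $z\in\mathbb R^2$ let $c_z=|y-z|^2(1+|y|^2)$, and let $c_{k,z}=(y-z)^k$ for multi-indices with $2\le|k|\le4$. For small $\delta>0$ the polynomials $c_z\pm\delta c_{k,z}$ are nonnegative, so they lie in $\overline{\mathcal Q_+}$.

As $c_z\notin\mathcal Q_+$, some $V$ spanning an extreme ray of $\mathcal V$ satisfies $\langle V,M(c_z)\rangle\le0$. The affine function $\langle V,M(\cdot)\rangle$ is positive on $\mathcal Q_+$. Hence it vanishes at $c_z$ and at $c_z\pm\delta c_{k,z}$, and
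$$\langle V,L(\cdot)\rangle\not\equiv0. \tag{11}$$

Choose $V^\circ\in\mathcal V$ of maximal rank, and let $P$ be the orthogonal projector onto its range. Then $PV=V$. For each $M\in\overline{\mathcal M}$ there is an $X$ with $P(M+\Psi(X))P\ge0$. Indeed, choose $X_l$ with $M+I/l+\Psi(X_l)>0$. Pairing with $V^\circ$ shows that the compressions of these matrices by $P$ are bounded, and any limit point has the required form.

If moreover $\langle V,M\rangle=0$, then $P(M+\Psi(X))V=0$. We apply this to $M(c_z)$ and $M(c_z+\delta c_{k,z})$ and subtract. This gives $X_k\in\mathcal H^n$ with
$$P\big(L(c_{k,z})+\Psi(X_k)\big)V=0. \tag{12}$$

*Step 2: factorization.* Write $V=Z_1Z_1^*+Z_2Z_2^*$, where $Y=EZ_1$ has full column rank $s\ge0$, and $Z_2$ has $m$ columns and satisfies $EZ_2=0$. We have
$$0=\Psi^*(V)=[A\;B]VE^*+EV[A\;B]^*+\sum_j[A_j\;B_j]V[A_j\;B_j]^*.$$
Let $x^*Y=0$. Then $x^*\Psi^*(V)x=0$ gives $x^*[A_j\;B_j]V=0$, and $x^*\Psi^*(V)=0$ then gives $x^*[A\;B]Z_1=0$. So there are matrices $a,a_j,b_j$ with
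$$[A\;B]Z_1=Ya,\qquad[A_j\;B_j]Z_1=Ya_j,\qquad[A_j\;B_j]Z_2=Yb_j. \tag{13}$$
Also, (12) and $PV=V$ remain true with $Z_1$ or $Z_2$ in place of $V$.

*Step 3: continuation.* All these choices can be made semialgebraically in $z$. On some open disc, $s$ is then constant and all the matrices are real analytic in $z$. Fix $z$ in this disc. For $\zeta\in\mathbb C^2$ near $z$, let $Z_1',Z_2',Y',a',a_j',b_j'$ be the values at $\zeta$ of the holomorphic continuations of $Z_1^*,Z_2^*,Y^*,a^*,a_j^*,b_j^*$. Unprimed matrices are evaluated at $z$.

For $\rho\in\mathbb C^{s\times s}$ and $\tau\in\mathbb C$ put $\tilde V=Z_1\rho Z_1'+\tau Z_2Z_2'$. By (13) and its continued adjoint, $\Psi^*(\tilde V)=0$ whenever
$$a\rho+\rho a'+\sum_ja_j\rho a_j'+\tau\sum_jb_jb_j'=0. \tag{14}$$
In that case (12) gives $\operatorname{tr}(L(c_{k,z})\tilde V)=0$, and its continued adjoint gives $\operatorname{tr}(L(c_{k,\zeta})\tilde V)=0$.

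For $\zeta\ne z$ the polynomials $c_{k,z}$ and $c_{k,\zeta}$ span the complexification of $\mathcal Q$, because values and gradients at two distinct points can be interpolated by cubics. Therefore
$$\operatorname{tr}(L(\cdot)\tilde V)\equiv0\quad\text{if (14) holds and }\zeta\ne z. \tag{15}$$

*Step 4: passage to the limit.* If $Z_2\ne0$, then (14) has a solution $(\rho,\tau)$ of norm one for every $\zeta$, since it consists of $s^2$ equations in $s^2+1$ unknowns.

If $Z_2=0$, then $s\ge1$ and we set $\tau=0$. The determinant of the square system (14) is holomorphic in $\zeta$ and vanishes at $\zeta=z$, where $\rho=I$ is a solution. A holomorphic function of two variables has no isolated zeros. So there are solutions of norm one for points $\zeta\ne z$ arbitrarily close to $z$.

In both cases we let $\zeta\to z$ along a sequence for which $(\rho,\tau)$ converges. The limit $\bar V=Z_1\bar\rho Z_1^*+\bar\tau Z_2Z_2^*$ is nonzero, because $Y$ is injective, and $Z_2\ne0$ if $\bar\tau\neq0$. The Hermitian matrices $\bar V+\bar V^*$ and $i(\bar V-\bar V^*)$ lie in $\ker\Psi^*$ and have range in that of $V$. Since $V$ spans an extreme ray, both are multiples of $V$. So $\bar V$ is a nonzero multiple of $V$, and (15) contradicts (11). □

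Up to affine substitutions in the weights, we thus have two strict inclusions. The solvability sets of deterministic Riccati equations form a proper subclass of those of the Riccati equations of systems (1), by Example 13. These in turn form a proper subclass of the solvability sets of strict linear matrix inequalities, by Theorem 17.
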